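\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{A Short Proof that Minimal Controllability of Conjunctive Boolean Networks is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weiss, Margaliot and Even showed that it is NP-complete to decide whether a conjunctive Boolean network can be made controllable by replacing at most a given number of its update functions with inputs. We give a shorter proof. Hardness follows from a direct reduction from vertex cover, which is checked from the definition of controllability and needs no lemma. Membership in NP follows from their graph criterion for controllability, which we reprove without decomposing the graph into paths.
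\end{abstract}

\section{Introduction}
Actuators are costly, so a basic design question for a networked system is how few of them are needed to make it controllable. For linear systems, Olshevsky~\cite{Olshevsky} proved that this question is NP-hard. For general Boolean networks, it is already NP-hard to decide whether given inputs can drive one prescribed state to another~\cite{Akutsu}. This motivates the study of restricted classes of networks.

One such class, used in models of gene regulation~\cite{Jarrah}, allows only AND operations. A \emph{conjunctive Boolean network}~(CBN) has state-variables $X_1,\dots,X_n\in\{0,1\}$ that evolve by
\begin{equation}\label{eq:cbn}
X_i(k+1)=\prod_{j\in\N_{in}(i)}X_j(k),\qquad i=1,\dots,n,
\end{equation}
where each $\N_{in}(i)$ is a subset of $\{1,\dots,n\}$ and an empty product equals one. Choosing a set $\I\subseteq\{1,\dots,n\}$ turns it into the \emph{conjunctive Boolean control network}~(CBCN)
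\begin{equation}\label{eq:cbcn}
X_i(k+1)=
\begin{cases}
U_i(k), & i\in\I,\\
\prod_{j\in\N_{in}(i)}X_j(k), & i\notin\I,
\end{cases}
\end{equation}
with independent Boolean inputs $U_i$. The CBCN is \emph{controllable} if, for all $a,b\in\{0,1\}^n$, some finite input sequence takes the state from $a$ to $b$.

\begin{problem}[Minimal controllability, decision version]\label{prob:min}
Given a CBN and an integer $\ell$, is there a set $\I$ with $|\I|\le\ell$ for which \eqref{eq:cbcn} is controllable?
\end{problem}

\begin{example}\label{exa:two}
Let $X_i(k+1)=X_1(k)$ for $i=1,2,3$. The variable $X_1$ needs an input, since otherwise it never changes. This input does not suffice, because $X_2(k)=X_3(k)$ for all $k\ge1$. A second input, at $X_2$, makes the network controllable. Thus controllability can fail because of a cycle, and also because of a shared in-neighbor.
\end{example}

Weiss, Margaliot and Even~\cite{WME} proved that Problem~\ref{prob:min} is NP-complete. Their hardness proof exploits shared in-neighbors. It builds a network on the edges and vertices of a graph, characterizes controllability of three-layer networks in one lemma, and passes to dominating sets in a second. They also gave a graph criterion for controllability, which they proved by decomposing the network into paths that act as shift registers. Gao, Chen and Ba\c{s}ar~\cite{GCB} obtained another criterion by expanding each state-variable as a product over paths. They also observed that, for strongly connected CBNs, the weaker goal of reaching every periodic orbit leads to the feedback vertex set problem. Zhu et al.~\cite{Zhu} used vertex cover, together with a three-layer construction, to prove hardness of a different problem, in which controllability is required for every choice of update functions on a given graph.

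The theorems below are those of~\cite{WME}. This note contributes:
\begin{enumerate}
\item a direct proof that Problem~\ref{prob:min} is NP-hard. Each vertex gets an in-neighbor of its own, so that only cycles can obstruct controllability, and no controllability criterion is needed;
\item a short proof of the criterion of~\cite{WME}, and hence of membership in NP. One of its conditions says that every state has a predecessor, and the other says that the initial state is eventually forgotten.
\end{enumerate}

Several ingredients come from earlier work. Self-loops are used to force inputs in~\cite{WME}, and the persistence of zeros on a cycle appears in both~\cite{WME} and~\cite{GCB}. Our reduction can be seen as a way to carry the feedback vertex set observation of~\cite{GCB} over to full controllability. The necessity half of the criterion is argued essentially as in~\cite{WME}. That an acyclic network forgets its initial state is the argument behind Robert's theorem~\cite{Robert}; see also~\cite[Prop.~1]{GCB}. Fok, Wong and Ching~\cite[Sec.~4]{Fok} use the existence of predecessors as a necessary condition for controllability of general Boolean networks, and state a related sufficient condition for layered networks. The only outside results on which our proofs rely are the NP-completeness of vertex cover and linear-time topological sorting.

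Section~\ref{sec:pre} fixes notation, Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Let $H=(V,E)$ be a simple undirected graph, and let $\N(v)$ denote the set of neighbors of $v\in V$. A \emph{vertex cover} is a set $C\subseteq V$ that contains an endpoint of every edge.

\begin{problem}[Vertex cover]\label{prob:vc}
Given $H$ and an integer $r$, does $H$ have a vertex cover of size at most $r$?
\end{problem}

Karp~\cite{Karp} proved that Problem~\ref{prob:vc} is NP-complete.

The \emph{dependency graph} $G$ of the CBN~\eqref{eq:cbn} has nodes $1,\dots,n$, and an arc $j\to i$ whenever $j\in\N_{in}(i)$. In that case $j$ is an \emph{in-neighbor} of $i$, and $i$ is an \emph{out-neighbor} of $j$. Cycles in $G$ are directed, and a self-loop counts as a cycle. We identify node $i$ with the variable $X_i$.

Given $\I$, we call the nodes in $\I$ \emph{controlled} and the others \emph{free}, and write $\F$ for the set of free nodes. By~\eqref{eq:cbcn}, the inputs at time $k$ can give the controlled nodes any values at time $k+1$. A free node is zero at time $k+1$ exactly when one of its in-neighbors is zero at time $k$.

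\section{Main Results}\label{sec:main}
\subsection{Complexity Analysis}

\begin{theorem}[{\cite[Thm.~2]{WME}}]\label{thm:hard}
Problem~\ref{prob:min} is NP-hard.
\end{theorem}

\begin{proof}[Proof of Thm.~\ref{thm:hard}]
Given $H=(V,E)$ and $r$, form in polynomial time the CBN
\begin{equation}\label{eq:red}
Y_v(k+1)=Y_v(k),\qquad
X_v(k+1)=Y_v(k)\prod_{w\in\N(v)}X_w(k),\qquad v\in V.
\end{equation}
We show that $|V|+r$ inputs suffice to make it controllable if and only if $H$ has a vertex cover of size at most $r$.

Suppose that $|V|+r$ inputs suffice. Every $Y_v$ is controlled, since otherwise it never changes. If $v$ and $w$ are adjacent, then $X_v$ or $X_w$ is controlled, since otherwise, once both are zero, they hold each other at zero forever. So the vertices $v$ with $X_v$ controlled form a vertex cover, and there are at most $r$ of them.

Conversely, let $C$ be a vertex cover with $|C|\le r$. Control every $Y_v$, and every $X_v$ with $v\in C$. Take any initial state and any target $(X,Y)=(\alpha,\beta)$. Use the inputs at time $0$ to set $Y(1)=\alpha$, and $X_w(1)=1$ for all $w\in C$. If $v\notin C$, then all neighbors of $v$ lie in $C$, so $X_v(2)=Y_v(1)=\alpha_v$. All the other variables are controlled, and the inputs at time $1$ give them their target values at time $2$.
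\end{proof}

\begin{example}
For the path $1-2-3$, the CBN~\eqref{eq:red} consists of three self-loops $Y_1,Y_2,Y_3$ and
\begin{align*}
X_1(k+1)&=Y_1(k)X_2(k),\\
X_2(k+1)&=Y_2(k)X_1(k)X_3(k),\\
X_3(k+1)&=Y_3(k)X_2(k).
\end{align*}
The cover $\{2\}$ corresponds to controlling $Y_1,Y_2,Y_3$ and $X_2$. Setting $X_2$ to one lets $X_1$ and $X_3$ copy $Y_1$ and $Y_3$ in the next step.
\end{example}

\begin{remark}
The reduction respects the restrictions in~\cite{WME}. No update function in~\eqref{eq:red} is constant. Also, every controllable CBCN obtained from~\eqref{eq:red} has three layers: the inputs feed the controlled variables, these feed the free variables, and there are no other dependencies.
\end{remark}

\subsection{Necessary and Sufficient Conditions for Controllability}
To place Problem~\ref{prob:min} in NP, we must be able to check a proposed set $\I$ in an arbitrary CBN. Borrowing a term from domination theory, call a node $j$ a \emph{private in-neighbor} of a free node $i$ if $i$ is the only free out-neighbor of $j$. The node $j$ may be controlled or free.

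\begin{theorem}[{\cite[Thm.~6]{WME}}]\label{thm:crit}
The CBCN~\eqref{eq:cbcn} is controllable if and only if
\begin{enumerate}
\item[(a)] no cycle of $G$ consists only of free nodes; and
\item[(b)] every free node has a private in-neighbor.
\end{enumerate}
\end{theorem}

In~\cite{WME} the arcs into controlled nodes are replaced by arcs from the inputs. Condition~(a) says that the resulting graph is acyclic and, given~(a), condition~(b) is what is called Property~P there.

\begin{proof}[Proof of Thm.~\ref{thm:crit}]
Suppose that the CBCN is controllable. A cycle of free nodes that starts at zero stays at zero, so (a) holds. For (b), fix a free node $i$, and steer the all-ones state to the state whose only zero is at $i$. One step before arrival, some in-neighbor $j$ of $i$ is zero. Then every free out-neighbor of $j$ is zero on arrival, so $i$ is the only one.

Now assume (a) and (b), and let $N=|\F|+1$.

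\emph{Every state $b$ can be reached in one step from some state.} For each free node $i$ with $b_i=0$, choose a private in-neighbor of $i$. Start from the state that is zero at the chosen nodes and one elsewhere. After one step, the free nodes that are zero are exactly those with $b_i=0$. The inputs give the controlled nodes their values in $b$.

\emph{Two trajectories with the same inputs agree at time $N$.} If they differ at a node at time $k\ge1$, then that node is free, and they differ at one of its in-neighbors at time $k-1$. Tracing a difference back through the times $N,N-1,\dots,1$ gives a walk with $N>|\F|$ nodes, all free. Some node repeats, contrary to~(a).

Fix a target $b$. Applying the first statement $N$ times gives an input sequence of length $N$ that takes \emph{some} state to $b$. By the second statement, the same sequence takes \emph{every} state to $b$.
\end{proof}

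\subsection{An Efficient Test for Controllability}
Condition~(a) is tested by topologically sorting the subgraph of $G$ induced by $\F$, which takes time linear in its numbers of nodes and arcs~\cite{Kahn}. To test~(b), scan the out-neighbors of each node of $G$. If exactly one of them is free, mark that one. Condition~(b) holds if and only if all free nodes end up marked. Since $G$ has at most $n^2$ arcs, the two tests take $O(n^2)$ time, as in~\cite{WME}.

The set $\I$ is therefore a certificate that can be checked in polynomial time. Together with Thm.~\ref{thm:hard}, this gives the full result.

\begin{corollary}
Problem~\ref{prob:min} is NP-complete.
\end{corollary}

\section{Conclusions}\label{sec:con}
Controllability of a CBCN has two obstructions: a cycle of free nodes, and a free node with no private in-neighbor. The network~\eqref{eq:red} removes the second by design, and avoiding the first is then the vertex cover problem.

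In the sufficiency half of Thm.~\ref{thm:crit}, the AND form of the updates is used only to find predecessors. Hence any Boolean network whose free nodes induce an acyclic graph is controllable if and only if every state has a predecessor. This may be useful for other classes of update functions. Our reduction adds $|V|$ to the optimum, so it does not preserve approximation ratios, and we do not address the question of approximation algorithms raised in~\cite{WME}.

\end{document}
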